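\documentclass[12pt]{elsarticle}
\usepackage[textwidth=16.3cm]{geometry}
\usepackage{amsthm,amssymb,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{\mathtt{rk}}
\DeclareMathOperator{\lv}{\mathtt{lv}}
\DeclareMathOperator{\tp}{\mathtt{top}}

\begin{document}

\begin{frontmatter}

\title{Half of Young's Local Independence:\\ A Characterization of Graded Setwise Kemeny Rules\\ on Weighted Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Young's characterization of the Kemeny rule requires the consensus to be preserved when its first or its last candidate is removed. In this paper, we keep only the first half of this condition, which is the half satisfied by the $k$-wise Kemeny rules of Gilbert, Portoleau and Spanjaard. We show that every anonymous, neutral and reinforcing rule with this property depends only on the results of setwise contests. We then determine all such rules that are also continuous, monotone and unanimous, when voters carry real weights and the number of candidates is unrestricted. They are setwise Kemeny rules in which the weight of a contest depends on its size and on the output position of the candidate chosen in it. They correspond one-to-one to the functions $\varphi:\mathbb{N}^2\to\mathbb{R}$ that are nondecreasing in both arguments and satisfy $\varphi(0,0)=1$. No majority condition is assumed, nor the existence of a score or a distance. For rules that use contests of unbounded size, we obtain a representation of the same form without monotonicity.
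\end{abstract}

\end{frontmatter}

\section{Introduction}

A \emph{Social Welfare Function} (SWF) turns the rankings of a set of voters into one or several consensus rankings. The Kemeny rule owes much of its standing to a theorem of Young \cite{young88}, which builds on his work with Levenglick \cite{yl78}. The theorem states that it is the only anonymous, neutral and unanimous SWF satisfying \emph{reinforcement} and \emph{local independence}. Reinforcement says that, if two electorates have consensus rankings in common, then these are the consensus rankings of their union. Local independence has two halves: removing the first candidate of a consensus (\emph{independence at the top}), or its last candidate (\emph{independence at the bottom}), should not affect the order of the others.

Gilbert, Portoleau and Spanjaard \cite{gps}, following Baldiga and Green \cite{bg} and Lu and Boutilier \cite{lb}, argued that pairwise comparisons are too narrow a basis for aggregation. They proposed to study the SWFs that can be computed from \emph{setwise contests}, i.e., from the number of voters whose favorite in $T$ is $c$, for each set $T$ of candidates and each $c\in T$. Their $k$-wise Kemeny rule maximizes agreement with the contests of size at most $k$. They established that it satisfies reinforcement, monotonicity and unanimity, and they asked for an axiomatic study of other rules of this class. Two questions arise. Why should setwise contests be the right information? And which rules have the properties of the $k$-wise Kemeny rule?

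Our starting point is the dynamic program of \cite{gps}. It works because the $k$-wise Kemeny rule is independent at the top. This half of Young's condition has a motivation of its own: if a job is offered to the first candidate of a list, who declines, then the rest of the list should be what the committee would have chosen without her. The obvious way to meet this requirement is to elect a winner, remove her, and repeat. However, this procedure conflicts with reinforcement \cite{lederer26}, as the following example illustrates.

\begin{example}
Let $\PP$ consist of the ballots $abc$, $bca$, $cab$, and let $\PP'$ consist of $abc$, $acb$, $bac$, $bca$. Repeatedly removing a plurality winner yields $\{abc,bca,cab\}$ for $\PP$ and $\{abc,bac\}$ for $\PP'$. Reinforcement requires $abc$ to be the only consensus of the seven voters. Yet $a$ and $b$ tie for the first position, and the procedure also returns $bac$. The $3$-wise Kemeny rule takes into account what follows the first position, and returns $abc$ alone.
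\end{example}

The purpose of this paper is to find what replaces the Kemeny rule when independence at the bottom is dropped. Section~\ref{sec:prelim} gives the definitions and discusses related work. Section~\ref{sec:contests} answers the first question: an anonymous, neutral and reinforcing SWF that is independent at the top can use nothing but setwise contests (Theorem~\ref{th:contests}). Section~\ref{sec:graded} introduces the \emph{graded} setwise Kemeny rules and states our main result, which answers the second question. With continuity, monotonicity and unanimity, the solutions are exactly the graded rules whose swap weights $\varphi(p,q)$ are positive and nondecreasing (Theorem~\ref{th:main}). The rules studied in \cite{gps,bg,lb} have swap weights that depend on $q$ alone, while the full family also contains rules that are not the median rule of any distance. The proof occupies the next two sections. Section~\ref{sec:local} extracts a score from the axioms and shows that consensus rankings are local optima. Section~\ref{sec:global} shows that they are exactly the global optima. It also shows that this last step needs no monotonicity if the SWF uses contests of unbounded size (Theorem~\ref{th:unbounded}).

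Theorem~\ref{th:contests} also holds for finite electorates of unweighted voters. The other theorems concern SWFs that accept real voter weights and any finite number of candidates, and the proofs use both assumptions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

Let $C$ be a finite nonempty set of candidates, taken from an infinite universe, and let $\RR(C)$ be the set of rankings of $C$. We write rankings as words, best candidate first. Thus $\pi\RR(S)$ is the set of rankings formed by $\pi$ followed by any ranking of $S$. We abbreviate $C\setminus\{c\}$ and $C\cup\{c\}$ by $C-c$ and $C+c$. Given a ranking $r$, we denote by $r_S$ its restriction to $S$, by $\tp_r(S)$ its best candidate in $S$, and by $\rk(c,r)$ the rank of $c$. The \emph{level} $\lv(c,r)=|C|+1-\rk(c,r)$ is the position of $c$ counted from the bottom. We use $\mathbb{N}=\{0,1,\dots\}$.

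A \emph{profile} on $C$ is a nonzero function $\PP:\RR(C)\to\mathbb{R}_{\ge0}$ giving the total weight of the voters who cast each ballot. Anonymity is thus built into the model. The profile $\PP_S$ is obtained by restricting all ballots to $S$. The result of the \emph{contest} on $T\subseteq C$ is given by
\[
n_{\PP}(T,c)=\sum_{v\,:\,\tp_v(T)=c}\PP(v)\qquad(c\in T).
\]
An SWF $F$ maps each profile $\PP$, on each set $C$, to a nonempty set $F(\PP)\subseteq\RR(C)$. The set of \emph{winners} is $W(\PP)=\{\tp_r(C):r\in F(\PP)\}$. We consider the following axioms.
\begin{itemize}
\item \emph{Neutrality}: $F(\gamma\PP)=\gamma F(\PP)$ for every bijection $\gamma$ between sets of candidates.
\item \emph{Reinforcement}: $F(\PP+\PP')=F(\PP)\cap F(\PP')$ whenever this intersection is nonempty.
\item \emph{Independence at the top}: if $c\in W(\PP)$, then $c\rho\in F(\PP)$ iff $\rho\in F(\PP_{C-c})$.
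\item \emph{Continuity}: if profiles $\PP_i$ converge to a profile $\PP$ and $r\in F(\PP_i)$ for all $i$, then $r\in F(\PP)$.
\item \emph{Monotonicity}: a winner remains a winner if some voters raise her in their ballots, all else being unchanged.
\item \emph{Unanimity}: if all voters prefer $c$ to $c'$, then so does every consensus ranking.
\item \emph{Weak unanimity}: if all voters rank $c$ first, then $c$ is the only winner.
\end{itemize}

\begin{definition}
An SWF is \emph{admissible} if it satisfies neutrality, reinforcement, independence at the top, continuity and weak unanimity. It has \emph{order at most $k$} if $F(\PP)$ is determined by the contests on sets of size at most $k$, and \emph{unbounded order} if this holds for no $k$.
\end{definition}

\subsection{Related Work}

Reinforcement is the main axiom in the characterizations of positional rules by Smith \cite{smith} and Young \cite{young75}, and of the Kemeny rule by Young and Levenglick \cite{yl78}. The formulation of Young's theorem \cite{young88} given above is that of Boehmer et al.\ \cite[Theorem~A.1]{bbp}. Lederer \cite{lederer24} unified these results through \emph{bivariate scoring rules}, which weight pairwise comparisons according to their positions in the ballot. Conitzer et al.\ \cite{crx} conjectured that neutrality, reinforcement and continuity imply that an SWF maximizes a sum of voter scores. We do not assume such a representation. Deriving it for our classes of rules is the main difficulty of the paper.

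A single half of local independence has been used to characterize sequential rules. Freeman et al.\ \cite{fbc} combine independence at the bottom with a reinforcement condition on the last candidate only, and Boehmer et al.\ \cite{bbp} give the counterpart at the top. Lederer \cite{lederer26} shows that sequential scoring rules violate reinforcement, and characterizes four of them with relaxed axioms. We keep reinforcement intact and look for the rules that satisfy it.

Regarding setwise rules, Baldiga and Green \cite{bg} describe a population by a distribution over rankings, as we do, and weight each contest according to its size. The models of \cite{lb,gps} are special cases. Aveni et al.\ \cite{acp} axiomatize the underlying \emph{distances} and study the properties of their medians, and Phung and Hamel \cite{ph} study majority properties of setwise Kemeny rules. These works start from the objective function, whereas we derive it from properties of the rule.

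The use of convex cones, separating hyperplanes and symmetrized profiles goes back to \cite{young75,yl78}. The idea of viewing a subdivision of space as the projection of a convex surface is classical in discrete geometry \cite{auren}. In Section~\ref{sec:global}, we find such a surface inside an election with more candidates.

\section{Setwise Contests Are the Only Usable Information}\label{sec:contests}

Let $F$ be neutral, reinforcing and independent at the top. It is convenient to allow negative weights. Let $\one$ be the profile with weight $1$ on each ranking. By neutrality, $F(\lambda\one)=\RR(C)$ for $\lambda>0$. For any \emph{vector} $x\in\mathbb{R}^{\RR(C)}$, the set $F(x+\lambda\one)$ is therefore the same for all $\lambda$ that make $x+\lambda\one$ a profile, and we denote it by $F(x)$. The three axioms carry over to vectors. Restrictions and contests extend by linearity. We call $x$ \emph{null} if $F(x)=\RR(C)$. The zero vector is null, and adding a null vector never changes the outcome.

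\begin{theorem}\label{th:contests}
Let $F$ satisfy neutrality, reinforcement and independence at the top. If two profiles on $C$ have the same result in every setwise contest, then they have the same consensus rankings. This also holds if $F$ is defined only for integer weights.
\end{theorem}

\begin{proof}
The difference $x$ of the two profiles satisfies $n_x(T,c)=0$ for all $c\in T\subseteq C$. We show by induction on $m=|C|$ that such a vector is null. This is clear for $m=1$.

Let $c\in W(x)$. By induction $x_{C-c}$ is null, so $F(x)\supseteq c\RR(C-c)$. The same inclusion holds for $\gamma x$, for each permutation $\gamma$ of $C$ that fixes $c$. Let $\bar x$ be the sum of these vectors $\gamma x$. By reinforcement, $F(\bar x)\subseteq F(x)$.

Let $\xi_i$ be the total weight in $x$ of the ballots with exactly $i$ candidates below $c$. Each such ballot has weight $\xi_i$ in $\bar x$. For $t=1,\dots,m$, we have
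\[
\sum_{i=0}^{m-1}\binom{i}{t-1}\xi_i=\sum_{T\ni c,\ |T|=t}n_x(T,c)=0 .
\]
This system is triangular with unit diagonal. Hence $\bar x=0$, and $F(x)\supseteq F(0)=\RR(C)$. If $x$ is an integer vector, then so are all the vectors used.
\end{proof}

From now on, we identify vectors that have the same contests. We will use three kinds of vectors.

A \emph{swap vector} $\mu(P,a,b,Q)$ has weight $1$ on the ballot $PabQ$, weight $-1$ on $PbaQ$, and weight $0$ elsewhere. Here $P$ and $Q$ are words, which we also view as sets. This vector gives $1$ to $a$ and $-1$ to $b$ in each contest $T$ with $\{a,b\}\subseteq T\subseteq Q\cup\{a,b\}$, and all its other results are zero.

For distinct $a,b\in T$, we set
\[
\delta^T_{ab}=\sum_{Q\subseteq T-a-b}(-1)^{|T|-|Q|}\,\mu\bigl((C\setminus Q)-a-b,\,a,\,b,\,Q\bigr),
\]
where the sets are ordered arbitrarily. By inclusion--exclusion, the only nonzero results of $\delta^T_{ab}$ are $1$ for $a$ and $-1$ for $b$ in the contest on $T$. That contests can be varied independently is well known \cite{saari}. We write $\delta_{ab}$ when $T=\{a,b\}$, and note that $\delta_{ab}$ is itself a swap vector.

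Lastly, $y_a$ is the uniform distribution on the rankings that start with $a$, and $y^A=\sum_{a\in A}y_a$.

The restriction of $\delta^T_{ab}$ to $S$ is $\delta^T_{ab}$ if $T\subseteq S$, and $0$ otherwise. The restriction of $y_a$ to $S$ is $y_a$ if $a\in S$, and a multiple of $\one$ otherwise. We may therefore use the same names on all sets of candidates.

\section{Aggregation with Graded Setwise Kemeny Rules}\label{sec:graded}

\subsection{Definition and Axiomatic Properties}

\begin{definition}
Let $\alpha=(\alpha_{j,t})_{2\le t\le j}$ be real numbers. The \emph{graded setwise Kemeny rule} $F_\alpha$ returns the rankings $r$ that maximize
\[
s(r,\PP)=\sum_{T\subseteq C,\ |T|\ge2}\alpha_{\lv(\tp_r(T),r),\,|T|}\;n_{\PP}(T,\tp_r(T)).
\]
Its \emph{swap weights} are $\varphi(p,q)=\sum_{t=2}^{q+2}\alpha_{p+q+2,t}\binom{q}{t-2}$ for $p,q\in\mathbb{N}$.
\end{definition}

The relation between $\alpha$ and $\varphi$ is triangular, so each function $\varphi:\mathbb{N}^2\to\mathbb{R}$ comes from exactly one $\alpha$. The $k$-wise Kemeny rule has $\alpha_{j,t}=1$ for $t\le k$ and $\alpha_{j,t}=0$ otherwise, i.e., $\varphi(p,q)=\sum_{i\le k-2}\binom qi$. More generally, $\alpha_{j,t}$ is independent of $j$ iff $\varphi(p,q)$ is independent of $p$.

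Let $S_c$ consist of $c$ and the candidates below $c$ in $r$. Grouping the contests by their top choice in $r$ gives
\begin{equation}\label{eq:seq}
s(r,x)=\sum_{c\in C}g_{S_c}(c;x),\qquad\text{where}\quad g_S(c;x)=\sum_{v}x(v)\,f_{|S|}(\rk(c,v_S))
\end{equation}
and $f_j(i)=\sum_{t}\alpha_{j,t}\binom{j-i}{t-1}$. In other words, each candidate receives a positional score in the election restricted to the candidates not yet placed, and the rule maximizes the sum of these scores. We have $\varphi(p,q)=f_j(p+1)-f_j(p+2)$ for $j=p+q+2$. Hence every sequence of scoring vectors $f_j\in\mathbb{R}^j$ is obtained, up to adding a constant to each $f_j$. Such constants do not affect differences of scores.

Exchanging two consecutive candidates $a,b$ of a ballot changes only one term of Equation~\ref{eq:seq}, that of $c=\tp_r(\{a,b\})$. Consequently,
\begin{equation}\label{eq:swap}
s\bigl(r,\mu(P,a,b,Q)\bigr)=\pm\,\varphi\bigl(|P\cap S_c|,|Q\cap S_c|\bigr),
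\end{equation}
with sign $+$ if $c=a$ and sign $-$ if $c=b$.

\begin{proposition}\label{prop:axioms}
Every rule $F_\alpha$ satisfies neutrality, reinforcement, continuity and independence at the top. If $\varphi(0,0)=1$, then $F_\alpha$ is monotone iff $\varphi$ is nondecreasing in both arguments, and in this case it satisfies unanimity.
\end{proposition}

\begin{proof}
The first three properties hold because $s$ is neutral and linear in the profile. The fourth follows from $s(c\rho,x)=g_C(c;x)+s(\rho,x_{C-c})$.

Let $\mu=\mu(P,a,b,Q)$ with $|P|=p$ and $|Q|=q$. By Equation~\ref{eq:swap}, the values of $s(\cdot,\mu)$ are the numbers $\pm\varphi(p',q')$ with $p'\le p$ and $q'\le q$, and the rankings that start with $a$ have value $\varphi(p,q)$. If the rule is monotone, then $a$ wins in $\one+\mu$, so $\varphi$ is nondecreasing. Conversely, if $\varphi$ is nondecreasing, then it is positive and every ranking that starts with $a$ maximizes $s(\cdot,\mu)$. Adding a positive multiple of $\mu$ thus keeps such a ranking optimal.

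For unanimity, let $v=PcKc'Q$ and $v'=Pc'KcQ$, and let $r$ rank $c$ above $c'$. By neutrality, it suffices to show that $s(r,v)>s(r,v')$. We go from $v'$ to $v$ by moving $c'$ down through $K$, exchanging $c'$ with $c$, and moving $c$ up through $K$. The middle step strictly increases the score of $r$. For $b\in K$, we compare by Equation~\ref{eq:swap} the step where $b$ passes $c'$ and the step where $c$ passes $b$. If $r$ ranks $b$ above $c$, they cancel. If it ranks $b$ between $c$ and $c'$, both are gains. If it ranks $b$ below $c'$, the second gains at least what the first loses, because $S_{c'}\subseteq S_c-c$ and $\varphi$ is nondecreasing.
\end{proof}

\subsection{The Characterization}

Our main result is the converse of Proposition~\ref{prop:axioms}.

\begin{theorem}\label{th:main}
An SWF defined on all real-weighted profiles, on all finite sets of candidates, satisfies neutrality, reinforcement, continuity, monotonicity, unanimity and independence at the top iff it is a graded setwise Kemeny rule whose swap weights satisfy
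\[
\varphi(0,0)=1,\qquad \varphi(p,q)\le\varphi(p+1,q),\qquad\varphi(p,q)\le\varphi(p,q+1)
\]
for all $p,q\in\mathbb{N}$. The function $\varphi$ is unique, and unanimity may be replaced by weak unanimity.
\end{theorem}

The dependence on $p$ allows behavior that no distance can produce.

\begin{example}
Let $\varphi(p,q)=2p+1$, so that $f_2=(1,0)$ and $f_3=(4,3,0)$. Suppose that three voters cast $abc$ and two cast $cba$. The unique consensus is the compromise $bac$, with score $18$, while $abc$ has score $15$. By the triangle inequality, the median rule of any distance would return $abc$.
\end{example}

Before proving the theorem, we draw some consequences.

\begin{corollary}
Let $F$ satisfy the axioms of Theorem~\ref{th:main}, with weights $\alpha$.
\begin{enumerate}
\item[(a)] $F$ is a maximum likelihood estimator. Given the vectors $f_j$, a consensus for $n$ distinct ballots on $m$ candidates can be found with $O(2^mmn)$ arithmetic operations.
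\item[(b)] For $k\ge2$, $F$ has order at most $k$ iff $\alpha_{j,t}=0$ for all $t>k$.
\item[(c)] $F$ is Condorcet consistent iff it is the Kemeny rule.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\mathbb{P}(v\mid r)\propto e^{s(r,v)}$. By neutrality, the normalizing constant does not depend on $r$. As in \cite{gps}, the optimal score on $S$ obeys the recursion $V(S)=\max_{c\in S}[g_S(c;\PP)+V(S-c)]$, and all values $g_S(\cdot\,;\PP)$ are computed with $O(mn)$ operations.

(b) The condition is clearly sufficient. If $\alpha_{j,t}\neq0$, then $\delta^T_{ab}$ with $|T|=t$ is not null on $j$ candidates, although it changes no smaller contest.

(c) The Kemeny rule is Condorcet consistent and corresponds to $\varphi\equiv1$. Otherwise, choose $(p,q)$ with $\varphi(p,q)>1$ and $p+q$ minimal. Let $\mu=\mu(P,a,b,Q)$ with $|P|=p$ and $|Q|=q$, and let $c\in P\cup Q$. On $\mu$, the rankings that start with $a$ score $\varphi(p,q)$, and those that start with $c$ score at most $1$. For small $\varepsilon>0$, candidate $c$ is therefore not a winner of $\mu+\varepsilon\sum_{e\ne c}\delta_{ce}$, although she is its Condorcet winner.
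\end{proof}

\section{Exchanging Two Consecutive Candidates}\label{sec:local}

In the rest of the paper, $F$ is admissible and $K_r=\{x:r\in F(x)\}$. A \emph{prefix set} of $r$ is the set of its first $i$ candidates, for some $i$. Two rankings are \emph{adjacent} if they differ by the exchange of two consecutive candidates. The level of the exchange is the higher of the two levels involved. We first need two lemmas.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] Each $K_r$ is a closed convex cone. For a compact set $X$ of vectors, every $x'$ close enough to $X$ satisfies $F(x')\subseteq\bigcup_{x\in X}F(x)$.
\item[(b)] If $F(x)$ meets $\pi\RR(S)$, then $F(x)\cap\pi\RR(S)=\pi F(x_S)$. If $F(z)=\pi\RR(S)$, then $z_S$ is null and, for each $x$, we have $F(Nz+x)=\pi F(x_S)$ for all large $N$.
\item[(c)] $F(y^A)$ is the set of rankings of which $A$ is a prefix set.
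\item[(d)] The interior of $K_r$ is nonempty, and $F(x)=\{r\}$ on it.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity, $K_r$ is closed. By reinforcement, it is stable under sums and positive rational multiples, hence under positive real multiples. A closed set disjoint from $X$ is at positive distance from $X$.

(b) The first claim follows by iterating independence at the top. The second follows from the first and (a).

(c) We use induction on $|C|$. The case $A=\emptyset$ is trivial. By weak unanimity and neutrality, $F(y_c)=c\RR(C-c)$. Let $A\neq\emptyset$, and suppose that $c\in W(y^A)\setminus A$. By reinforcement, $c$ is the only winner of $y^A+y_c$. This is impossible, as this vector is invariant under exchanging $c$ with a member of $A$. Hence $W(y^A)=A$ by neutrality. For $a\in A$, the restriction of $y^A$ to $C-a$ is $y^{A-a}$ plus a null vector, and induction applies.

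(d) Let $y$ be the sum of the $y^A$ over the prefix sets of $r$. Then $F(y)=\{r\}$, so $y$ is interior to $K_r$ by (a). Any interior point $x$ is the sum of $\varepsilon y$ and $x-\varepsilon y\in K_r$ for small $\varepsilon>0$, so $F(x)=\{r\}$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $r,r'$ be adjacent. Up to a positive factor, there is a unique nonzero linear form $U$ with $U\ge0$ on $K_r$ and $U\le0$ on $K_{r'}$. For $x\in K_r$, we have $U(x)=0$ iff $x\in K_{r'}$. If $r=ab\rho$ and $r'=ba\rho$, then $U$ vanishes on the vectors invariant under the transposition $(a\,b)$, and $U$ can be chosen independently of $\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), the two cones can be separated by a nonzero form $U$. Let $y$ be the sum of the $y^A$ over the common prefix sets of $r$ and $r'$. Then $F(y)=\{r,r'\}$, so $U(y)=0$ and the two cones cover a neighborhood of $y$. As they are closed, they coincide there with the half-spaces $U\ge0$ and $U\le0$. This gives uniqueness. For $x\in K_r$, we have $F(y+\varepsilon x)=F(x)\cap\{r,r'\}$, which gives the second claim when $\varepsilon>0$ is small.

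Now let $r=ab\rho$ and $r'=ba\rho$, and write $U_\rho$ for $U$. If $x$ is invariant under $(a\,b)$, then so is $y+\varepsilon x$. For small $\varepsilon$, its outcome is $\{r,r'\}$ by neutrality, so $U_\rho(x)=0$. If $(a\,b)x=-x$, then $x_{C-a-b}=0$. By Lemma~\ref{lem:basic}, for small $\varepsilon>0$, whether $ab\rho$ and $ba\rho$ belong to $F(y^{\{a,b\}}+\varepsilon x)$ does not depend on $\rho$, and at least one of them does. Hence the sign of $U_\rho(x)$ does not depend on $\rho$. Every vector is a sum of vectors of these two kinds, so the forms $U_\rho$ are positive multiples of each other.
\end{proof}

We now compare these forms with those of a graded rule, omitting the argument $x$ when convenient. Let $a$ and $b$ be consecutive, and let $S$ consist of them and the candidates below them. By Equation~\ref{eq:seq}, the advantage of the order $ab$ over $ba$ is
\[
D_S(a,b)=g_S(a)-g_S(b)+g_{S-a}(b)-g_{S-b}(a).
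\]
For the $k$-wise Kemeny rule, this is the quantity that defines the $k$-wise majority digraph in \cite{gps}. For distinct $a,b,c\in S$, let $\sum_{\mathrm{cyc}}$ denote the sum over the three rotations of $(a,b,c)$. Cancelling terms gives
\begin{equation}\label{eq:hex}
\sum_{\mathrm{cyc}}D_S(a,b)=\sum_{\mathrm{cyc}}\bigl[g_{S-a}(b)-g_{S-b}(a)\bigr]=\sum_{\mathrm{cyc}}D_{S-c}(a,b).
\end{equation}
On a ballot $PabcQ$ of $S$, this form takes the value $\varphi(|P|,|Q|)$. It is thus nonzero whenever $f_{|S|-1}$ is not constant.

\begin{theorem}\label{th:local}
For every admissible $F$, there is a unique $\alpha$ with $\varphi(0,0)=1$ that has the following property. If $r\in F(x)$ and $r'$ is adjacent to $r$, then $s(r',x)\le s(r,x)$, with equality iff $r'\in F(x)$. Moreover, no $f_j$ with $j\ge2$ is constant.
\end{theorem}

\begin{proof}
We construct the vectors $f_m$ by induction, normalized so that $\sum_if_m(i)=0$. For $|C|=m$, let $U(a,b)$ be the form of Lemma~\ref{lem:wall} for $ab\rho$ and $ba\rho$. It is positive at $y_a$, and we scale it to have value $1$ there. These forms are then compatible with the renaming of candidates. Since $U(a,b)$ vanishes at $y_a+y_b$, we have $U(b,a)=-U(a,b)$. For $m=2$, the claim holds with $f_1=0$ and $f_2=(\frac12,-\frac12)$.

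Let $m\ge3$. Exchanges below level $m$ are settled by induction and independence at the top. It remains to choose $f_m$ so that $D_C(a,b)$ is a positive multiple of $U(a,b)$. Fix $a,b,c$, and set
\[
\Phi=\sum_{\mathrm{cyc}}U(a,b),\qquad\Psi=\sum_{\mathrm{cyc}}D_{C-c}(a,b).
\]
We claim that $\Phi(x)$ and $\Psi(x)$ always have the same sign. Both forms are invariant under the cycle $(a\,b\,c)$, so by averaging we may assume that $x$ is too. Both vanish at $y^{\{a,b,c\}}$, so by adding a large multiple of this vector we may assume that all rankings of $F(x)$ have $\{a,b,c\}$ as a prefix set. The three terms of $\Phi(x)$ are equal, and so are those of $\Psi(x)$. By neutrality, $F(x)$ contains a ranking $abc\rho$ or a ranking $bac\rho$. Exchanging the names $a$ and $b$ changes both signs, so we may assume the former. Then $\Phi(x)\ge0$ and $\Psi(x)\ge0$. Furthermore:
\begin{itemize}
\item if $\Phi(x)=0$, then $bac\rho\in F(x)$, hence $D_{C-b}(a,c)\ge0$ at $x$, and so $\Psi(x)=0$;
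\item if $\Psi(x)=0$, then $acb\rho\in F(x)$, hence $U(a,c)\ge0$ at $x$, and so $\Phi(x)=0$.
\end{itemize}
This proves the claim. As $\Psi\neq0$ by induction, there is a unique $\lambda>0$ with $\lambda\Phi=\Psi$. By neutrality, it is the same for all triples. Define
\[
E(a,b)=\lambda U(a,b)-g_{C-a}(b)+g_{C-b}(a),\qquad g(a)=\frac1m\sum_{b\neq a}E(a,b).
\]
We have $E(b,a)=-E(a,b)$, and $\sum_{\mathrm{cyc}}E(a,b)=0$ by the second equality of Equation~\ref{eq:hex}. Therefore $E(a,b)=g(a)-g(b)$. By neutrality, the value of the linear form $g(a)$ on a ballot $v$ is a function $f_m(\rk(a,v))$ of the rank of $a$ alone. Since $\sum_ag(a)=0$, the entries of $f_m$ sum to zero. With this vector, $D_C(a,b)=\lambda U(a,b)$, as required. Equation~\ref{eq:hex} allows no factor other than $\lambda$, and $D_C$ determines $f_m$, so $f_m$ is unique.

Lastly, the value of $D_C(a,b)$ at $y_a$ is $\frac m{m-1}f_m(1)-f_{m-1}(1)$, and it is positive. By induction $f_m(1)>0$, so $f_m$ is not constant.
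\end{proof}

From now on, $\alpha$, $\varphi$ and $s$ are those of Theorem~\ref{th:local}. Note that $x$ is null if $s(\cdot,x)$ is constant, since any two rankings are joined by a sequence of adjacent ones.

\section{From Local to Global Optimality}\label{sec:global}

Theorem~\ref{th:local} does not say how $F$ decides between distant local optima. To find out, we embed an election on $C$ in a larger one. There, the candidates of $C$ either occupy the last positions, in any order, or are placed in one fixed alternative ranking. The point at which $F$ passes from one solution to the other will measure the value of the best ranking of $C$.

\subsection{Switches and Forks}

\begin{definition}
Let $H\supset C$ be finite, let $c\in H\setminus C$, and let $d\notin H$.
\begin{itemize}
\item A \emph{switch} for $(C,H,c)$ is a vector $u$ on $H$ such that $F(u)$ is a singleton and $F(u_{H-c})=\pi\RR(C)$ for some ranking $\pi$ of $(H\setminus C)-c$.
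\item A \emph{fork} for $(H,c,d)$ is a line segment $z(\theta)=(1-\theta)z(0)+\theta z(1)$, $0\le\theta\le1$, of vectors on $H+d$ with the following properties. Each $z(\theta)_H$ is null. Every ranking of $F(z(\theta))$ starts with $d$ or with $cd$. Those of $F(z(0))$ start with $d$, and those of $F(z(1))$ start with $cd$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:lift}
If there are a switch for $(C,H,c)$ and a fork for $(H,c,d)$, then $F=F_\alpha$ on all profiles on $C$.
\end{proposition}

\begin{proof}
Let $F(u)=\{\tau\}$, $o=d\tau$ and $\pi^*=cd\pi$. We extend vectors linearly to larger sets of candidates by appending the new candidates to each ballot in a fixed order. By Lemma~\ref{lem:basic}(a,b), there is an open ball $\mathcal B$ around $0$ in $\mathbb{R}^{\RR(C)}$ such that
\[
F(u+x)=\{\tau\}\quad\text{and}\quad F\bigl((u+x)_{H-c}\bigr)=\pi F(x)\qquad\text{for all }x\in \mathcal B.
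\]
Consider the affine map $Z(x,\theta)=Nz(\theta)+u+x$ on $\mathcal B\times[0,1]$. The vectors $z(\theta)_H$ are null, and so are their restrictions, by independence at the top. Using Lemma~\ref{lem:basic}(a,b) again, we can fix $N$ so large that, for all $(x,\theta)$,
\[
F(Z(x,\theta))\subseteq\{o\}\cup\pi^*F(x),\qquad F(Z(x,0))=\{o\},\qquad F(Z(x,1))=\pi^*F(x).
\]
The proof continues in two steps: $(i)$ the consensus rankings on $C$ maximize some linear score, and $(ii)$ this score can be replaced by $s$.

\medskip\noindent\emph{Proof of $(i)$.}
Let $h(x)=\max\{\theta:o\in F(Z(x,\theta))\}$, so that $h(x)<1$. For $\theta<h(x)$, the vector $Z(x,\theta)$ is a convex combination of $Z(x,0)$ and $Z(x,h(x))$ with positive weight on the former, so its outcome is $\{o\}$. For $\theta>h(x)$, the outcome is $\pi^*F(x)$. By continuity,
\begin{equation}\label{eq:tie}
F\bigl(Z(x,h(x))\bigr)=\{o\}\cup\pi^*F(x).
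\end{equation}
It follows that, for $\rho\in\RR(C)$,
\[
Z^{-1}(K_o)=\{(x,\theta):\theta\le h(x)\},\qquad Z^{-1}(K_{\pi^*\rho})=\{(x,\theta):x\in K_\rho,\ \theta\ge h(x)\}.
\]
These sets are convex. Thus $h$ is concave on $\mathcal B$ and convex on $\mathcal B\cap K_\rho$. On the latter set, we therefore have $h=h(0)-\ell_\rho$ for a linear form $\ell_\rho$. This set has nonempty interior, so concavity gives $h\le h(0)-\ell_\rho$ on all of $\mathcal B$. Hence $\ell_\rho\ge\ell_{\rho'}$ on $K_\rho$, for all $\rho$ and $\rho'$.

The forms $\ell_\rho$ are pairwise distinct. Indeed, suppose that $\ell_\rho=\ell_{\rho'}$ with $\rho\neq\rho'$. Take $x,x'\in \mathcal B$ interior to $K_\rho$ and $K_{\rho'}$ respectively, and let $(\bar x,\bar\theta)$ be the midpoint of $(x,h(x))$ and $(x',h(x'))$. By Equation~\ref{eq:tie} and reinforcement,
\[
F(Z(\bar x,\bar\theta))=\{o,\pi^*\rho\}\cap\{o,\pi^*\rho'\}=\{o\}.
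\]
Hence $h(\bar x)>\bar\theta=h(0)-\ell_\rho(\bar x)$, a contradiction. In particular, $\ell_\rho>\ell_{\rho'}$ on the interior of $K_\rho$ for all $\rho'\neq\rho$.

\medskip\noindent\emph{Proof of $(ii)$.}
Replace $\ell_\rho(x)$ by $\sum_\gamma\ell_{\gamma\rho}(\gamma x)$, where $\gamma$ ranges over the permutations of $C$. This preserves the weak and strict inequalities between the forms. If $\rho$ and $\rho'$ are adjacent, then Lemma~\ref{lem:wall} and Theorem~\ref{th:local} show that $\ell_\rho-\ell_{\rho'}$ is a positive multiple of $s(\rho,\cdot)-s(\rho',\cdot)$. By symmetry, the factor $\lambda_j$ depends only on the level $j$ of the exchange.

For $j\ge3$, sum these differences along the cycle formed by the six orders of the candidates at levels $j$, $j-1$ and $j-2$. The sum is zero, and it equals $\lambda_j-\lambda_{j-1}$ times the nonzero form of Equation~\ref{eq:hex}. All the factors thus have a common value $\lambda>0$, and $\ell_\rho-\ell_{\rho'}=\lambda\,(s(\rho,\cdot)-s(\rho',\cdot))$ for all $\rho,\rho'$. This proves that $F(x)\subseteq F_\alpha(x)$ for all $x$.

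Conversely, let $\rho\in F_\alpha(x)$ and let $y$ be interior to $K_\rho$. Then $F_\alpha(y)=\{\rho\}$, so $F(x+\varepsilon y)\subseteq F_\alpha(x+\varepsilon y)=\{\rho\}$ for all $\varepsilon>0$. By continuity, $\rho\in F(x)$.
\end{proof}

It remains to construct switches and forks. As $F$ is known only locally on the larger set of candidates, we cannot check their properties by maximizing $s$. We must rely on Lemma~\ref{lem:basic} and Theorem~\ref{th:local}.

\subsection{Monotone Rules}

In this subsection, $F$ is also monotone. Let $w_j=\alpha_{j,2}$, and let $\Delta_j=w_j-w_{j-1}$ for $j\ge3$, with $\Delta_2=0$. Consider a linear combination $z$ of vectors $\delta_{ab}$, and write $z(a,b)=n_z(\{a,b\},a)=-z(b,a)$. For $|S|=j$, the definition of $s$ gives, at $z$,
\begin{equation}\label{eq:pairs}
D_S(a,b)=2w_j\,z(a,b)+\Delta_j\sum_{e\in S-a-b}\bigl(z(a,e)-z(b,e)\bigr).
\end{equation}
Monotonicity, applied to $\one$, shows that $a\in W(\delta_{ae})$. As $\delta_{ae}$ vanishes once $a$ is removed, all rankings that start with $a$ belong to $F(\delta_{ae})$. With a third candidate $b$ in second position, Theorem~\ref{th:local} and Equation~\ref{eq:pairs} give $\Delta_j\ge0$. Since $w_2=1$, we obtain $0\le\Delta_j<w_j$ for all $j$.

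The next lemma shows that the pairwise contests of a single candidate suffice to split the others into two prescribed groups.

\begin{lemma}\label{lem:split}
Let the set $G$ of candidates be the disjoint union of $A$, $\{d\}$ and $B$, and let
\[
\sigma_\theta(A,d,B)=\theta\sum_{a\in A}\delta_{ad}+\sum_{b\in B}\delta_{db}.
\]
\begin{enumerate}
\item[(a)] If $\theta\ge|G|$, the consensus rankings of this vector are those of $\RR(A)\,d\,\RR(B)$.
\item[(b)] If $A=\{c\}$ and $\theta\ge-1$, they all start with $d$ or with $cd$. If $\theta=-1$, they all start with $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta\ge-1$ and let $r$ be a consensus ranking. By Theorem~\ref{th:local}, no exchange of consecutive candidates increases its score, and an exchange that does not decrease it yields another consensus ranking. We make two observations.

Firstly, if all of $A$ is above $d$, then no member of $B$ is. Indeed, above $d$, moving $a\in A$ up past $b\in B$ gains $\Delta_j(\theta+1)\ge0$. We may therefore move all of $A$ to the top. If some $b\in B$ were then immediately above $d$, with $i$ candidates below $d$, exchanging them would gain $2w_j+\Delta_ji>0$.

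Secondly, if some $a\in A$ is below $d$, then $\theta\le i/2$, where $i$ is the number of members of $B$ below $d$. To see this, assume that $\theta>0$. Exchanges below $d$ do not change the score, so we may place $a$ immediately below $d$. Exchanging them gains at least $2w_j\theta-\Delta_ji\ge w_j(2\theta-i)$, and this cannot be positive.

These observations and neutrality prove (a). For (b), the first observation settles the case where $c$ is above $d$. Suppose that $c$ is below $d$ and that some $b\in B$ is immediately above $d$. Exchanging $b$ and $d$ gains $2w_j+\Delta_j(i-\theta)$, which is positive by the second observation. This is a contradiction. Lastly, if $\theta=-1$ and $r$ starts with $cd$, then exchanging $c$ and $d$ gains $2w_j+\Delta_j|B|>0$.
\end{proof}

We can now prove the characterization.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The stated rules satisfy the axioms by Proposition~\ref{prop:axioms}. Conversely, let $F$ be admissible and monotone, and let $C=\{a_1,\dots,a_m\}$. We add a set $B=\{b_1,\dots,b_m\}$ of new candidates and two more candidates $e$ and $c$, and we let $H=C\cup B\cup\{e,c\}$. We write $\sigma$ for $\sigma_\theta$ with $\theta=|H|$. Note that $\sigma(\cdot,d,\cdot)$ vanishes once $d$ is removed.

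\medskip\noindent\emph{The switch.} Set
\begin{align*}
u^1&=\sum_{i=1}^mN_i\,\sigma\bigl(\{a_i\},b_i,\{a_l,b_l:l>i\}\bigr)&&\text{on }C\cup B,\\
u^2&=N'\sigma(B,e,C)+u^1&&\text{on }H-c,\\
u^3&=N''\sigma(\{e\},c,C\cup B)+u^2&&\text{on }H,
\end{align*}
where $N_m,\dots,N_1,N',N''$ are chosen in this order, each large enough given the previous ones. By Lemma~\ref{lem:split}(a) and Lemma~\ref{lem:basic}(a,b),
\[
F(u^1)=\{a_1b_1\cdots a_mb_m\},\quad F(u^2)\subseteq\RR(B)\,e\,\RR(C),\quad F(u^3)=\{e\,c\,a_1b_1\cdots a_mb_m\}.
\]
The last equality uses $u^2_{C\cup B}=u^1$. Informally, $e$ sends $C$ to the bottom, unless $c$ is present and disposes of $e$ by placing her first.

Since $u^2_C=0$, the set $F(u^2)$ contains $\pi\RR(C)$ for some ranking $\pi$ of $B+e$. Let $u=u^3+\varepsilon\sum_Ay^A$, where $A$ ranges over the prefix sets of $\pi$. For small $\varepsilon>0$, the set $F(u)$ is still a singleton. As $u^3_{H-c}=u^2$, reinforcement and Lemma~\ref{lem:basic}(c) give $F(u_{H-c})=\pi\RR(C)$. Thus $u$ is a switch.

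\medskip\noindent\emph{The fork.} Let $d\notin H$. By Lemma~\ref{lem:split}, the vectors $\sigma_\theta(\{c\},d,H-c)$ for $-1\le\theta\le|H|+1$ form a fork, after rescaling the parameter.

\medskip
By Proposition~\ref{prop:lift}, $F=F_\alpha$ on $C$. The set $C$ was arbitrary, and $\alpha$ does not depend on it. The conditions on $\varphi$ follow from Proposition~\ref{prop:axioms}. Uniqueness follows from Theorem~\ref{th:local}, since any weights that represent $F$ have the property stated there.
\end{proof}

\subsection{Rules of Unbounded Order}

Monotonicity entered the proof of $F=F_\alpha$ only through the inequalities $\Delta_j\ge0$. If large contests matter, they can take over the role of the pairwise ones.

\begin{theorem}\label{th:unbounded}
Every admissible SWF of unbounded order, monotone or not, is a graded setwise Kemeny rule.
\end{theorem}

\begin{proof}
Suppose that $\alpha_{j,t}=0$ for all $t>k$. If two profiles agree on the contests of size at most $k$, then their difference has score $0$ for all rankings and is null. Hence $F$ has order at most $k$. There are thus infinitely many sizes $t\ge3$ for which some $\alpha_{j,t}$ is nonzero. For each of them, let $j(t)\ge t$ be the least such $j$, and let $\hat\delta^T_{ab}=\delta^T_{ab}/\alpha_{j(t),t}$ for $|T|=t$.

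On a set $S\supseteq T$ of size $j(t)$, the score $s(r,\hat\delta^T_{ab})$ is $1$ if $r$ starts with $a$, is $-1$ if $r$ starts with $b$, and is $0$ otherwise. For a linear combination of such vectors, the score therefore depends only on the first candidate. In a consensus ranking, any other candidate can be brought to the second position by exchanges that preserve the score. By Theorem~\ref{th:local}, every consensus ranking then has maximum score. In particular, $F(\hat\delta^T_{ab})=a\RR(S-a)$.

Let $C=\{a_1,\dots,a_m\}$. Choose sizes $t_0,\dots,t_m$ whose levels $j_i=j(t_i)$ satisfy $j_0>\dots>j_m$. Take $H\supseteq C+c$ of size $j_0-1$, where $c\notin C$, and a ranking $\tau$ of $H$ in which $a_i$ has level $j_i$ and $c$ is last.

\medskip\noindent\emph{The switch.} For each $i$, choose a set $T_i$ of size $t_i$ that contains $c$ and whose top choice in $\tau$ is $a_i$. Let $u^{a_i}=\hat\delta^{T_i}_{a_ic}$, and let $u^b=y_b$ for the other candidates $b\in H-c$. Set $u=\sum_{b\in H-c}N_bu^b$, with positive coefficients that decrease fast enough along $\tau$. Repeated use of Lemma~\ref{lem:basic}(b) gives $F(u)=\{\tau\}$. When $c$ is removed, only the terms $N_by_b$ remain. Hence $F(u_{H-c})=\pi\RR(C)$, where $\pi$ is the restriction of $\tau$ to $(H\setminus C)-c$.

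\medskip\noindent\emph{The fork.} Let $d\notin H$, so that $|H+d|=j_0$. Choose $T\subseteq H+d$ of size $t_0$ that contains $c$, $d$ and a third candidate $b$. The winners of $x(\theta)=(1-\theta)\hat\delta^T_{db}+\theta\hat\delta^T_{cb}$ belong to $\{c,d\}$ for $0\le\theta\le1$. The only winner is $d$ for $\theta=0$, and $c$ for $\theta=1$. By Lemma~\ref{lem:basic}(a), the same holds for $z(\theta)=Nx(\theta)+y_d$ when $N$ is large. The restriction of $z(\theta)$ to $H$ is null. Its restriction to $H+d-c$ is $y_d$, so $d$ comes second whenever $c$ comes first. Thus $z$ is a fork.

\medskip
The result follows from Proposition~\ref{prop:lift}.
\end{proof}

\section{Conclusion}

In this paper, we have derived the setwise approach to rank aggregation from axioms that do not mention it. An anonymous, neutral and reinforcing rule that is independent at the top depends only on setwise contests. On real-weighted profiles with any number of candidates, those that are also continuous, monotone and unanimous are exactly the graded setwise Kemeny rules with positive nondecreasing swap weights. The maximum likelihood interpretation and the dynamic program given in \cite{gps} thus extend to every rule with these properties.

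Three cases are not settled by our proofs. The first is that of unweighted voters. The tie in Equation~\ref{eq:tie} may occur at irrational weights, and we apply reinforcement to it, so we do not know whether Theorem~\ref{th:main} holds for SWFs defined only on integer profiles. The second is that of a bounded universe of candidates, as our constructions enlarge the election. The third is that of admissible rules which are of bounded order and not monotone. For these rules, Theorem~\ref{th:local} identifies the only possible weights, but establishes only local optimality.

\end{document}
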